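# A Short Proof of Local Identification for Heteroscedastic Neural Simultaneous Equations

Claude

*Autonomous unpublished manuscript*

## Abstract

Identifying feedback between two outcomes from a neural quasi-likelihood is complicated by the nonuniqueness of the network weights. Tanaka (2026) showed that, under nonproportional shock variances and a compatibility condition on the networks, the locally profiled criterion has an explicit positive-definite curvature matrix, equal to a generalized Schur complement of the negative Hessian. This note gives a short, self-contained proof of the whole theorem. Rescaling the two residuals reduces the unrestricted profile to three scalar logarithms, from which the curvature can be read. The gap between this profile and the neural criterion is nonnegative and vanishes to second order along the compatibility path. Its Hessian therefore annihilates the tangent to that path, which gives the Schur-complement identity. The argument also yields local identification in the full network parameterization without the extra hypothesis in the original statement.

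Keywords: simultaneous equations, heteroscedasticity, profile likelihood, Schur complement

## 1 Introduction

When two outcomes respond to each other within one period, regressing either on the other confounds the two directions of influence. Variation in the shock variances can separate them. This note concerns the system

$$
y_1=\gamma_1y_2+f_1(x)+\varepsilon_1,\qquad y_2=\gamma_2y_1+f_2(x)+\varepsilon_2,
$$

with the mean functions and conditional shock variances represented by neural networks. The main theorem of Tanaka [1, Theorem 1] states that a diagonal Gaussian quasi-likelihood identifies $(\gamma_1,\gamma_2)$ locally, and computes its profiled curvature.

The proof in [1, Appendices A.1 and A.3], the only earlier proof we know, has two substantial parts. The first writes the unrestricted profile in terms of a conditional correlation. It then expands a covariance, two variances, their quotient and a logarithm. The second establishes a range inclusion for the singular nuisance Hessian, constructs a maximizer of the quadratic approximation, and completes the square. It then passes the supremum over the weights through the Taylor expansion and matches two expansions of the profile.

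This note makes three contributions. First, it replaces the chain of expansions with one exact formula, which needs only $\log(1+t)=t+o(t)$. Second, it obtains the Schur complement without solving a nuisance optimization problem or exchanging a supremum with an expansion. Positive definiteness of the nuisance Hessian on the quotient slice is never used. Third, it proves slightly more: the profiling radius is arbitrary, and competing nuisance maximizers need not be excluded.

The identifying mechanism comes from the econometric literature, including Sentana and Fiorentini [2], Rigobon [3], and Milunovich and Yang [4]. Milunovich [5] gives a short linear-algebra proof that distinct variance paths determine the structural matrix up to signs and labels. That argument addresses uniqueness of the diagonalization, whereas the theorem considered here concerns the curvature of a criterion.

Our first step is closest to work on blind source separation. Up to sign and a constant, the unrestricted profile is a population version of the joint-diagonalization criterion of Pham and Cardoso [6] and Pham [7]. Ablin, Cardoso and Gramfort [8, Sections 2 and 3.1] record its invariance under row scaling and work in the relative coordinates of Cardoso and Laheld [9]. They obtain the same $2\times2$ curvature matrix, up to scale, as a block of the Hessian tensor. We borrow both devices, and remove the scales before expanding so that no tensor has to be computed.

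Our second step is related to the theory of profile likelihood. Bounding a profile by means of an approximately least favorable path is an idea used by Murphy and van der Vaart [10]. The Schur-complement formula for a nonsingular profile is classical [11], as is the pseudoinverse algebra of semidefinite block matrices [12]. The simplification here comes from applying that algebra to the gap between the two criteria. None of these references is needed to check the proofs.

Section 2 sets out the model, assumptions and results, and Section 3 summarizes. Appendix A contains the proofs. Appendix B comments on the assumptions and is not used in Appendix A.

## 2 Method

### 2.1 Structural model

We use the notation of [1] without the observation index. Put

$$
\Gamma(\gamma)=\begin{pmatrix}1&-\gamma_1\\-\gamma_2&1\end{pmatrix},\qquad d(\gamma)=\det\Gamma(\gamma)=1-\gamma_1\gamma_2 .
$$

At the true value $\gamma_0=(\gamma_{10},\gamma_{20})^\top$ these are denoted $\Gamma_0$ and $d_0$, and the data satisfy $\Gamma_0y=f_0(x)+\varepsilon$.

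A finite-dimensional weight vector $\eta$ specifies mean functions $f_k(x;\eta)$ and variance functions $g_k(x;\eta)\ge g_{\min}>0$ for $k=1,2$. The fitted residual vector is $e=\Gamma(\gamma)y-f(x;\eta)$.

### 2.2 Population criteria and assumptions

The population quasi-log-likelihood, with values in $[-\infty,\infty)$, is

$$
Q(\gamma,\eta)=\log|d(\gamma)|-\log(2\pi)-\frac12\sum_{k=1}^2\operatorname{E}\left[\log g_k(x;\eta)+\frac{e_k^2}{g_k(x;\eta)}\right].
$$

Centering $\Gamma(\gamma)y$ at its conditional mean leaves $r_\gamma=\Gamma(\gamma)\Gamma_0^{-1}\varepsilon$. With $v_{\gamma,k}=\operatorname{Var}(r_{\gamma,k}\mid x)$, the unrestricted profile is

$$
Q^*(\gamma)=\log|d(\gamma)|-\log(2\pi)-\frac12\sum_{k=1}^2\operatorname{E}\left[\log v_{\gamma,k}+1\right].
$$

This includes the additive constant that is left implicit in [1].

**Assumption 1 (Structural primitives).**

- **(S1)** $d_0\ne0$, so that $|d(\gamma)|$ is bounded away from zero near $\gamma_0$.
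- **(S2)** $\operatorname{E}(\varepsilon\mid x)=0$ and $\operatorname{Var}(\varepsilon\mid x)=\operatorname{diag}\{g_{10}(x),g_{20}(x)\}$.
- **(S3)** Each $g_{k0}$ is almost surely positive and finite, with integrable logarithm. The ratio $\rho=g_{10}/g_{20}$ lies almost surely between two positive constants and is not almost surely constant.

Each $v_{\gamma,k}$ is a nonzero combination of $g_{10}$ and $g_{20}$ with nonnegative coefficients, so its logarithm is also integrable.

Let $\mathcal E_0$ be the set of weights that represent the true mean and variance functions. Fix a point $\eta_0\in\mathcal E_0$ near which $\mathcal E_0$ is a $C^2$ manifold. Let $\mathcal K$ be the tangent space there, and let $\mathcal T=\mathcal K^\perp$ be the quotient slice. Write $Q_0=Q(\gamma_0,\eta_0)$. The local and full neural profiles are

$$
Q_{\delta,\eta_0}(\gamma)=\sup_{a\in\mathcal T,\ \|a\|<\delta}Q(\gamma,\eta_0+a),\qquad 
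\overline Q(\gamma)=\sup_\eta Q(\gamma,\eta).
$$

**Assumption 2 (Neural profile compatibility).**

- **(N1)** The networks at $\eta_0$ equal the true functions, and $(h,a)\mapsto Q(\gamma_0+h,\eta_0+a)$ is $C^2$ near the origin of $\mathbb R^2\times\mathcal T$.
- **(N2)** Some $C^2$ path $a^*(h)\in\mathcal T$ with $a^*(0)=0$ satisfies
$$
Q(\gamma_0+h,\eta_0+a^*(h))=Q^*(\gamma_0+h)+o(\|h\|^2),\qquad h\to0.
$$
- **(N3)** The blocks of
$$
J=-\nabla^2Q(\gamma_0,\eta_0)=\begin{pmatrix}J_{\gamma\gamma}&J_{\gamma\eta}\\J_{\eta\gamma}&J_{\eta\eta}\end{pmatrix}
$$
satisfy $J_{\eta\eta}\succeq0$ and $\ker J_{\eta\eta}=\mathcal K\subseteq\ker J_{\gamma\eta}$.

These are Assumptions 2 and 3 of [1]. That paper also states (N2) in an equivalent form involving $Q_{\delta,\eta_0}$. Appendix B.1 verifies the equivalence, so either form may be taken as the hypothesis.

### 2.3 Identification of the interaction coefficients

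We begin with the unrestricted profile, which does not involve the networks.

**Proposition 1 (Curvature of the unrestricted profile).** *Under Assumption 1, as $h\to0$,*

$$
Q^*(\gamma_0+h)-Q^*(\gamma_0)=-\tfrac12h^\top I_\gamma^*h+o(\|h\|^2),\qquad 
I_\gamma^*=\frac1{d_0^2}\begin{pmatrix}\operatorname{E}(\rho^{-1})&1\\1&\operatorname{E}(\rho)\end{pmatrix}\succ0 .
$$

Appendix A.1 derives this from an exact formula for $Q^*$. The same formula recovers the global statement in [1, Lemma 1], which the theorem does not require.

**Lemma 1 (Uniqueness in the stable region).** *Let Assumption 1 hold, without the bounds on $\rho$, and let $\gamma_0\in(-1,1)^2$. Within this square, $\gamma_0$ is the only point at which $\operatorname{Cov}(r_{\gamma,1},r_{\gamma,2}\mid x)=0$ almost surely, and it is the only maximizer of $Q^*$.*

See Appendix A.2 for the proof. We now state the main result.

**Theorem 1 (Local neural identification).** *Let Assumptions 1 and 2 hold.*

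1. *For every $\delta>0$,*
$$
Q_{\delta,\eta_0}(\gamma_0+h)-Q_{\delta,\eta_0}(\gamma_0)=-\tfrac12h^\top I_\gamma^*h+o(\|h\|^2),
$$
*with $I_\gamma^*\succ0$. In particular, $Q_{\delta,\eta_0}$ has a strict local maximum at $\gamma_0$.*
2. *The same holds for $\overline Q$. Thus $\gamma_0$ is locally identified in the full parameterization: $\sup_\eta Q(\gamma,\eta)<Q_0$ for all $\gamma\ne\gamma_0$ near $\gamma_0$.*
3. *$\nabla_\gamma Q(\gamma_0,\eta_0)=0$, and $\nabla_\eta Q(\gamma_0,\eta_0)[a]=0$ for every $a\in\mathcal T$.*
4. *With $J_{\eta\eta}^+$ the Moore–Penrose inverse,*
$$
J_{\gamma\gamma}-J_{\gamma\eta}J_{\eta\eta}^+J_{\eta\gamma}=I_\gamma^* .
$$

Appendix A.3 obtains all four parts from Proposition 1 and the inequality $Q\le Q^*$.

This statement contains Theorem 1 of [1]. There, part 1 is asserted for small $\delta$, and identification in the full parameterization requires that no competing local nuisance maximizer lie outside the slice neighborhood. Such maximizers may exist, but their values cannot exceed $Q^*$, so they do not affect identification. As in [1], reading $\gamma_0$ causally requires in addition that the two equations be autonomous mechanisms, invariant under intervention.

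## 3 Conclusion

The local identification theorem rests on two elementary facts. The scales of the residuals cancel against the Jacobian in the unrestricted profile, and the neural criterion lies below that profile. The first fact gives the curvature, and the second transfers it to the networks however singular their parameterization may be. As in [1], the result concerns the population criterion, and whether a given architecture satisfies (N2) is a separate question.

## A Proofs

### A.1 Proof of Proposition 1

Let $\gamma=\gamma_0+h$ with $h$ small. Factor the diagonal entry out of each row:

$$
\Gamma(\gamma)\Gamma_0^{-1}
=\frac1{d_0}\begin{pmatrix}1-\gamma_1\gamma_{20}&-h_1\\-h_2&1-\gamma_2\gamma_{10}\end{pmatrix}
=\begin{pmatrix}\lambda_1&0\\0&\lambda_2\end{pmatrix}\begin{pmatrix}1&-u_1\\-u_2&1\end{pmatrix}. \tag{A.1}
$$

Here $u_k=h_k/(d_0\lambda_k)$ and $\lambda_k\to1$, so $u=h/d_0+o(\|h\|)$. Taking determinants and conditional variances gives

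$$
d(\gamma)=d_0\lambda_1\lambda_2(1-u_1u_2),\qquad 
v_{\gamma,1}=\lambda_1^2g_{10}(1+u_1^2\rho^{-1}),\qquad 
v_{\gamma,2}=\lambda_2^2g_{20}(1+u_2^2\rho).
$$

The factors $\lambda_k$ cancel in $Q^*$, leaving

$$
Q^*(\gamma)-Q^*(\gamma_0)=\log|1-u_1u_2|-\tfrac12\operatorname{E}\log(1+u_1^2\rho^{-1})-\tfrac12\operatorname{E}\log(1+u_2^2\rho). \tag{A.2}
$$

Since $\rho$ and $\rho^{-1}$ are bounded, $\log(1+t)=t+o(t)$ applies uniformly in $x$. Thus (A.2) equals

$$
-\tfrac12\operatorname{E}\{w(u)^2\}+o(\|u\|^2),\qquad w(u)=u_1\rho^{-1/2}+u_2\rho^{1/2}.
$$

The expansion follows because $\operatorname{E}\{w(h/d_0)^2\}=h^\top I_\gamma^*h$. This expectation vanishes only if $h_1+h_2\rho=0$ almost surely, which forces $h=0$ as $\rho$ is not constant. Hence $I_\gamma^*\succ0$. ∎

### A.2 Proof of Lemma 1

For $\gamma,\gamma_0\in(-1,1)^2$, the numbers $d(\gamma)$, $\lambda_1$ and $\lambda_2$ are positive. Hence (A.1) and (A.2) hold throughout the square, with $1-u_1u_2>0$. By (A.1), the conditional covariance is $-\lambda_1\lambda_2\sqrt{g_{10}g_{20}}\,w(u)$. The identity $(1+s^2)(1+t^2)=(1-st)^2+(s+t)^2$ turns (A.2) into

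$$
Q^*(\gamma)-Q^*(\gamma_0)=-\frac12\operatorname{E}\log\left\{1+\frac{w(u)^2}{(1-u_1u_2)^2}\right\}.
$$

Both claims follow, since $w(u)=0$ almost surely exactly when $u=0$, that is, when $\gamma=\gamma_0$. ∎

### A.3 Proof of Theorem 1

The difference $e_k-r_{\gamma,k}$ is a function of $x$, so $\operatorname{E}(e_k^2\mid x)\ge v_{\gamma,k}$. Also, $\log g+v/g\ge\log v+1$ for all $g,v>0$. Both are equalities at the true parameters. Therefore

$$
Q(\gamma,\eta)\le Q^*(\gamma)\quad\text{for all }(\gamma,\eta),\qquad Q_0=Q^*(\gamma_0). \tag{A.3}
$$

*Parts 1 and 2.* Once $h$ is small enough that $\|a^*(h)\|<\delta$,

$$
Q(\gamma_0+h,\eta_0+a^*(h))\le Q_{\delta,\eta_0}(\gamma_0+h)\le\overline Q(\gamma_0+h)\le Q^*(\gamma_0+h).
$$

The outer terms agree at $h=0$ and differ by $o(\|h\|^2)$ by (N2). Both inner terms thus have the expansion in Proposition 1.

*Part 3.* By (A.3) and Proposition 1, $Q(\gamma,\eta)\le Q^*(\gamma)\le Q_0$ for $\gamma$ near $\gamma_0$. So $(\gamma_0,\eta_0)$ is a local maximizer of $Q$, and the derivatives along the slice vanish.

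*Part 4.* For $z=(h,a)\in\mathbb R^2\times\mathcal T$, consider the gap

$$
D(z)=Q^*(\gamma_0+h)-Q(\gamma_0+h,\eta_0+a)\ge0.
$$

Proposition 1, part 3 and Taylor's theorem give

$$
D(z)=\tfrac12z^\top Mz+o(\|z\|^2),\qquad 
M=\begin{pmatrix}J_{\gamma\gamma}-I_\gamma^*&J_{\gamma\eta}\\J_{\eta\gamma}&J_{\eta\eta}\end{pmatrix}. \tag{A.4}
$$

Since $D\ge0$, the symmetric matrix $M$ is positive semidefinite on $\mathbb R^2\times\mathcal T$. By (N3) it annihilates the complement $\{0\}\times\mathcal K$, so $M\succeq0$.

Let $B$ be the derivative of $a^*$ at zero, and fix $h$. By (N2), $D(th,a^*(th))/t^2\to0$ as $t\to0$, so $z^\top Mz=0$ for $z=(h,Bh)$. As $M\succeq0$, this implies $Mz=0$. Since $h$ was arbitrary, the two block rows read

$$
J_{\gamma\gamma}-I_\gamma^*=-J_{\gamma\eta}B,\qquad J_{\eta\gamma}=-J_{\eta\eta}B .
$$

Using these equations and $J_{\eta\eta}J_{\eta\eta}^+J_{\eta\eta}=J_{\eta\eta}$, we obtain

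$$
J_{\gamma\eta}J_{\eta\eta}^+J_{\eta\gamma}=B^\top J_{\eta\eta}B=-J_{\gamma\eta}B=J_{\gamma\gamma}-I_\gamma^* .\qquad∎
$$

## B Details of the assumptions

### B.1 The two forms of profile compatibility

In [1], condition (N2) is stated both through the path $a^*$ and as

$$
Q_{\delta,\eta_0}(\gamma_0+h)=Q^*(\gamma_0+h)+o(\|h\|^2) \tag{B.1}
$$

for small $\delta>0$. Appendix A.3 shows that the path implies (B.1).

For the converse, note that (A.3), part 3 and (A.4) were proved without (N2). By (N3), $J_{\eta\eta}$ is positive definite on $\mathcal T$. Hence (A.4) provides constants $c,C,\delta_0>0$ with

$$
D(h,a)\ge c\|a\|^2-C\|h\|^2\qquad\text{for }a\in\mathcal T,\quad \|h\|,\|a\|<\delta_0 .
$$

If (B.1) holds for some $\delta<\delta_0$, choose $a_h\in\mathcal T$ with $\|a_h\|<\delta$ and $D(h,a_h)=o(\|h\|^2)$. The lower bound gives $a_h=O(\|h\|)$. For fixed $h$, the quadratic form in (A.4) has a unique minimizer $Lh$ over $a\in\mathcal T$, and $L$ is linear. Therefore

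$$
0\le D(h,Lh)\le D(h,a_h)+o(\|h\|^2)=o(\|h\|^2),
$$

and $a^*(h)=Lh$ satisfies (N2).

### B.2 Weaker conditions

The bounds on $\rho$ enter only in the expansion of (A.2), and they can be replaced by $\operatorname{E}(\rho+\rho^{-1})<\infty$. For integrable $Z\ge0$ we have $0\le t^{-1}\log(1+tZ)\le Z$, so dominated convergence gives $\operatorname{E}\log(1+tZ)=t\operatorname{E}Z+o(t)$ as $t\downarrow0$. The additional uniform-integrability condition mentioned in [1] for this extension is therefore unnecessary.

In Appendix A.3, the conditions on $J$ in (N3) serve only to extend $M\succeq0$ from the slice to the whole space. If $Q$ is twice differentiable at $(\gamma_0,\eta_0)$ in all its arguments, then (A.4) holds for every $z$, and Theorem 1 is valid without them.
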